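\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ps}{\textsc{pspace}}
\newcommand{\geo}{\textsc{Geography}}
\newcommand{\uir}[1]{\textsc{uir}$_{#1}$}
\newcommand{\fuir}[1]{\textsc{flat-uir}$_{#1}$}

\title{On the Computational Complexity of\\ Stacked Geography from a Flat Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stacked Undirected Geography, two players take turns moving a token along the edges of a graph whose vertices have heights. A move may descend by at most one level, and it lowers the vertex that the token leaves. Deciding the winner is known to be \ps-complete for every fixed maximum height $k\geq3$, by reductions that assign different heights to different vertices. We study the game from its flat start, where every vertex has height $k$. On perfect graphs, we prove that its complexity alternates with $k$: the problem is \ps-complete for every odd $k\geq3$, and it is solvable in polynomial time for every even $k$. Hardness holds for graphs of bounded degree whose only odd cycles are triangles, and for odd $k\geq5$ these graphs can also be taken planar. On bipartite graphs, the flat game is solvable in polynomial time for every $k$.
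\end{abstract}

\section{Introduction}\label{s:intro}

In the game \geo, two players alternately slide a token along the arcs of a directed graph. Each vertex disappears when the token leaves it, and the first player with no move loses. Deciding the winner is \ps-complete~\cite{schaefer,ls}. On an undirected graph, however, the problem is in \textsc{p}. Fraenkel, Scheinerman, and Ullman~\cite{fsu} showed that the first player wins exactly when every maximum matching covers the starting vertex.

Motivated by the board game \textit{Santorini}, Fox and Geissler~\cite{fg} added \emph{stacked vertices} to the undirected game. In the game that they call \uir{k} (undirected, impartial, restricted deletion), each vertex $v$ has a height $h(v)\in\{1,\ldots,k\}$. The token may move from $v$ to a neighbor $w$ only if $h(w)\geq h(v)-1$. The move lowers $h(v)$ by $1$, and a vertex is deleted when its height reaches $0$. Fox and Geissler showed that \uir{2} is in \textsc{p} and that \uir{4} is \ps-complete, even on bipartite graphs. Tennenhouse and Yoshiwatari~\cite{ty} recently closed the gap by proving that \uir{3} is \ps-complete, even on planar bipartite graphs.

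These reductions imitate directed arcs through a careful choice of heights. The first uses paths with heights $2,4,3,1,1$, and the most uniform construction in~\cite{ty} uses the two heights $1$ and $3$. Among their open problems, Fox and Geissler raise the further requirement that a hard position should arise from one in which all vertices have maximum height. If any legal sequence of moves is allowed, that requirement is easy to meet (Proposition~\ref{prop:reach}). We therefore take it in its strongest form and ask whether the starting position itself can be hard. Call a position of \uir{k} \emph{flat} if every vertex has height $k$, and let \fuir{k} be the problem of deciding the winner of a flat position. As in the classical undirected game, an instance is just a graph and a starting vertex.

We prove that \fuir{k} is \ps-complete for every odd $k\geq3$. Thus the optimal height bound of~\cite{ty} can be reached with no choice of heights at all. Our hard graphs are bipartite apart from pendant triangles. Some odd cycles are needed unless \textsc{p}${}={}$\ps, because the flat game on bipartite graphs turns out to be in \textsc{p}. For even $k$, the game is in \textsc{p} on every graph without an \emph{odd hole}, that is, an induced odd cycle of length at least $5$. Together, these results classify the flat game on perfect graphs:
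\begin{quote}
\emph{On perfect graphs, \textup{\fuir{k}} is in \textup{\textsc{p}} if $k=1$ or $k$ is even, and it is \textup{\ps}-complete otherwise.}
\end{quote}
This contrasts with arbitrary positions, where raising $k$ can only make the problem harder. Table~\ref{t:summary} compares the results. We do not determine the complexity for even $k\geq4$ on general graphs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Game} & \textbf{Graphs} & \textbf{Complexity} & \textbf{Analysis}\\\hline\hline
\uir{k}, $k\leq2$ & all & in \textsc{p} & \cite{fsu,fg}\\\hline
\uir{k}, $k\geq3$ & bipartite & \ps-complete & \cite{fg,ty}\\\hline
\fuir{k}, odd $k\geq5$ & perfect, planar, degree $\leq k+2$ & \ps-complete & Section~\ref{ss:five}\\\hline
\fuir{3} & perfect, bounded degree & \ps-complete & Section~\ref{ss:three}\\\hline
\fuir{k}, even $k$ & no odd hole (includes perfect) & in \textsc{p} & Section~\ref{s:even}\\\hline
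\fuir{k}, any $k$ & bipartite & in \textsc{p} & Section~\ref{s:even}\\\hline
\end{tabular}
\caption{Stacked Undirected Geography from arbitrary and from flat positions}
\label{t:summary}
\end{table}

Section~\ref{s:odd} contains the reductions. For odd $k\geq5$, a small tree can imitate an arc. The case $k=3$ is harder, because the height rule then restricts only the first departure from each vertex. There we build one large position in which the rule defeats a player who would win without it, and we extract an arc gadget from that position. Section~\ref{s:even} proves the polynomial-time results.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and Conventions}

The maximum height $k$ is always a fixed constant. We write $h(v)$ for the current height of $v$. While the token rests on $v$, this is the height before the next move lowers it. A vertex is \emph{present} if it has not been deleted, and a set of vertices is \emph{untouched} if the token has never been on it. The first player is Left (she), and the second is Right (he). When a strategy could belong to either player, we write \emph{she} for the player following it and \emph{he} for her opponent. Every play is finite, so a player who can always move wins.

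It is convenient to pass through a slightly more general game. A \emph{board} is a graph with two kinds of vertices.
\begin{description}
\item[Ordinary vertices] start at height $k$ and are lowered as in \uir{k}. The height rule applies to every move between two ordinary vertices.
\item[Unit vertices] have no height and are deleted as soon as the token leaves them. A move into or out of a unit vertex is legal whenever its destination is present.
\end{description}
A board with a token and no unit vertices is a flat position. A \emph{unit leaf} is a unit vertex of degree $1$.

\subsection{Results Used}

We rely on three published facts.
\begin{itemize}
\item \geo{} is \ps-complete on planar bipartite directed graphs of maximum total degree at most $3$~\cite{ls}.
\item For each fixed $k$, \uir{k} is in \ps~\cite{fg}.
\item \uir{2}, and hence \uir{1}, is in \textsc{p}~\cite{fsu,fg}.
\end{itemize}

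\subsection{Simple Propositions}

The first proposition explains why we study flat positions rather than positions reachable from them.

\begin{prop}\label{prop:reach}
Every position of \textup{\uir{k}} can be reached by legal moves from a flat position of linear size.
\end{prop}
\begin{proof}
Form a list $v_1,\ldots,v_n$ by writing each vertex $v$ exactly $k-h(v)$ times and then appending the vertex with the token. Join each $v_i$ to $v_{i+1}$ by a path through two new vertices, and start the flat game at $v_1$. The token can leave $v_i$, shuttle between the two new vertices, and arrive at $v_{i+1}$ on the move that deletes the second of them. Doing this for each $i$ produces the given position.
\end{proof}

The second proposition governs play in a triangle, which is where the parity of $k$ enters. Call a triple of nonnegative integers \emph{balanced} if its sum is even and no entry exceeds the larger of the other two by more than $1$.

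\begin{prop}\label{prop:triangle}
Suppose that $(\alpha,\beta,\gamma)$ is balanced, $\alpha\geq1$, and $\beta\geq\gamma$. Then $\beta\geq\max\{1,\alpha-1\}$, and $(\alpha-1,\beta-1,\gamma)$ is balanced.
\end{prop}
\begin{proof}
By definition, $\alpha\leq\beta+1$. If $\beta=0$, the triple is $(1,0,0)$, whose sum is odd. So $\beta\geq1$. The new triple has even sum, both $\alpha-1$ and $\gamma$ are at most $(\beta-1)+1$, and $\beta-1\leq\max\{\alpha,\gamma\}\leq\max\{\alpha-1,\gamma\}+1$.
\end{proof}

A player in a triangle follows the \emph{triangle rule} by moving to the higher of its other two vertices, where deleted vertices count as having height $0$. If the three heights are balanced, Proposition~\ref{prop:triangle} shows that this move is legal and that the heights are balanced again after the opponent's reply.

\section{Odd Heights}\label{s:odd}

\subsection{Unit Vertices and Diodes}

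We first show that unit vertices can be simulated when $k$ is odd. The idea comes from the role of odd components in matching theory~\cite{lp}: a pendant triangle has odd total height, so it forces one move back to the vertex it hangs from.

\begin{lemma}\label{lem:unit}
Let $k\geq3$ be odd, and let $u$ be a unit vertex of a board. Make $u$ ordinary, add $k-1$ disjoint triangles of new ordinary vertices, and join one vertex of each triangle to $u$. For every starting vertex in the old board, the two boards have the same winner.
\end{lemma}
\begin{proof}
In each new triangle, call the neighbor of $u$ its \emph{root} $x$, and call the other vertices $y$ and $z$. Put $g(x)=h(x)-1$, $g(y)=h(y)$, and $g(z)=h(z)$. The triangle is \emph{ready} if its root is present and its three values of $g$ are balanced. An untouched triangle has values $(k-1,k,k)$, so it is ready because $k$ is odd. We describe two tactics.

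\medskip\noindent\textbf{Attack.} She moves from $u$ to the root of a ready triangle and then follows the triangle rule. If his first reply stays in the triangle, its heights are balanced, so she has a move for as long as he stays there. Hence he either loses or moves to $u$. This has the following consequence.
\begin{itemize}
\item[$(*)$] A player at $u$ wins if there are $h(u)$ ready triangles of which at least $h(u)-1$ are untouched.
\end{itemize}
Indeed, she first attacks $h(u)-1$ untouched triangles, which can always be entered. She then attacks the remaining one from height $1$. That move is legal and deletes $u$, so he cannot return.

\medskip\noindent\textbf{Defense.} Suppose that he moves from $u$ into an untouched triangle and that $u$ remains present. If she is ever at $x$ with $g(x)=0$, she moves to $u$. This is legal because $h(x)=1$, and it deletes $x$. On every other turn in the triangle, she moves to whichever other vertex of the triangle has the larger value of $g$, preferring $x$ in a tie.

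We claim that on each of her turns in the triangle, $g$ is balanced and
\[
g(x)\leq\max\{g(y),g(z)\}.
\]
Both statements hold initially. Assume that they hold when she is about to move within the triangle. By Proposition~\ref{prop:triangle}, her destination has $g\geq1$, and a move from $y$ or $z$ is legal. A move from $x$ is legal by the displayed inequality. After his reply, her origin and destination have each been lowered once, so $g$ is balanced. If $x$ is one of these two vertices, the left side of the inequality falls by $1$ and the right side by at most $1$. Otherwise, her destination had a value strictly greater than $g(x)$, and the inequality again survives. This proves the claim.

Thus the defense ends in one of three ways: he loses, she moves to $u$ and deletes the root, or he moves to $u$ and leaves the triangle ready.

\medskip
Now let her be the winner on the old board. The two games have the same moves until the token first stands on $u$, since a vertex of height $k$ can be entered from every neighbor. She follows her old strategy until then.

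Suppose that it is then her turn. She attacks all $k-1$ triangles. Unless he loses, she ends at $u$ with $h(u)=1$, so she can make her old move and delete $u$. The triangles are cut off, and the two games agree from then on.

Suppose instead that it is his turn. She defends each triangle that he enters, maintaining the following invariant: whenever he is to move from $u$, exactly $h(u)-1$ triangles are untouched and the roots of all others are deleted. In particular, $u$ remains present when he enters a triangle. A defense that ends with her move to $u$ restores the invariant. If it ends with his move to $u$, she wins by $(*)$.

So we may assume that he eventually moves from $u$ to an old vertex. This move is also legal on the old board, where it deletes $u$. She resumes her old strategy, which never moves to $u$ again. His only additional option is to move to $u$ later. But there are now $h(u)$ untouched triangles, so that move loses by $(*)$.
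\end{proof}

As in~\cite{ty}, we reduce from \geo{} by replacing each arc with a one-way gadget, and we borrow the word \emph{diode} from that paper. For us, a diode is a bipartite board with two nonadjacent unit vertices $s$ and $t$ on opposite sides. Its other vertices form its \emph{interior}. We require the following properties whenever the diode lies in a larger board, is attached to the rest only at $s$ and $t$, and has an untouched interior.
\begin{description}
\item[(D1)] If $t$ is present, a player at $s$ can enter the interior and keep the token there until she either wins or moves to $t$. If her opponent then moves from $t$ back into the interior, she can win.
\item[(D2)] If a player enters the interior from $s$, his opponent can reply within the interior until he either loses or moves to $t$.
\item[(D3)] If a player enters the interior from $t$, his opponent can win, whether or not $s$ is present.
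\end{description}

\begin{lemma}\label{lem:reduction}
Let $k\geq3$ be odd, and suppose that a diode exists for this $k$. Then \textup{\fuir{k}} is \textup{\ps}-complete on perfect graphs of bounded degree whose only odd cycles are triangles.
\end{lemma}
\begin{proof}
Take an instance of \geo{} on a planar bipartite directed graph $D$ of maximum total degree at most $3$. Build a board as follows.
\begin{itemize}
\item Each vertex of $D$ becomes a unit vertex, and the token stays where it is.
\item Each arc $s\to t$ is replaced by its own copy of the diode.
\end{itemize}
The winner of \geo{} simulates her strategy on this board. Each time the simulation reaches a vertex of $D$, the only diodes with touched interiors are those of arcs already played. Among them, only the most recent is incident with the current vertex.

She makes her own moves using (D1). On his turn, he loses by (D1) if he reenters the diode that she just crossed, and by (D3) if he enters another diode from its head. If he enters a diode from its tail, she uses (D2), so he either loses or completes a legal move of \geo. Hence she wins on the board.

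Now apply Lemma~\ref{lem:unit} to each unit vertex in turn. The result is a flat position with the same winner. The diode is fixed, so this position has bounded degree and can be constructed in polynomial time. The board was bipartite, so the only odd cycles are the pendant triangles. Every induced subgraph is either bipartite or is $3$-colorable and contains a triangle. Hence the graph is perfect.
\end{proof}

\subsection{Complexity for Odd Heights at Least Five}\label{ss:five}

\begin{theorem}\label{thm:five}
For every odd $k\geq5$, \textup{\fuir{k}} is \textup{\ps}-complete, even on planar perfect graphs of maximum degree at most $k+2$ whose only odd cycles are triangles.
\end{theorem}
\begin{proof}
We construct a diode with unit vertices $s,t$ and ordinary vertices $a,b,d$ (Figure~\ref{fig:diode}).
\begin{itemize}
\item There are edges $sa$, $ab$, $bt$, and $bd$.
\item There are $k-3$ unit leaves attached to $a$ and two attached to $d$.
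\end{itemize}
In this proof, the word \emph{leaf} refers only to these $k-1$ added leaves.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,o/.style={draw,circle,minimum size=23pt},u/.style={draw,rectangle,minimum size=16pt}]
\node[u] (s) at (0,0) {$s$};
\node[o] (a) at (2,0) {$a$};
\node[o] (b) at (4.5,0) {$b$};
\node[u] (t) at (7,0) {$t$};
\node[o] (d) at (4.5,-1.4) {$d$};
\node[u] (a1) at (1.4,-1.4) {};
\node[u] (a2) at (2.6,-1.4) {};
\node[u] (d1) at (3.9,-2.6) {};
\node[u] (d2) at (5.1,-2.6) {};
\draw (s)--(a)--(b)--(t) (b)--(d) (a1)--(a)--(a2) (d1)--(d)--(d2);
\end{tikzpicture}
\caption{The diode for $k=5$. Circles are ordinary vertices, and squares are unit vertices.}
\label{fig:diode}
\end{figure}

For (D2), suppose that he moves from $s$ to $a$. She visits each leaf of $a$, and each time he must return. She then moves to $b$, leaving $h(a)=2$. He cannot move to $a$, so he moves to $t$ or to $d$. In the second case, she visits both leaves of $d$ and returns to $b$. Now $h(b)=k-1$, while $h(a)=2$ and $h(d)=k-3$ are both less than $k-2$. He must move to $t$ or lose.

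For (D1) and (D3), she uses the following strategy.
\begin{itemize}
\item From $s$, move to $a$. From a leaf, move to its neighbor.
\item From $b$ with $h(b)=k$, move to $t$ in the case of (D1) and to $a$ in the case of (D3).
\item From $b$ with $2\leq h(b)\leq k-1$, move to $d$.
\item From $b$ with $h(b)=1$, move to $a$.
\end{itemize}
It suffices to check that these moves are legal. For $v\in\{a,d\}$, let $r(v)$ be $h(v)$ minus the number of unvisited leaves of $v$. Initially $r(a)=3$ and $r(d)=k-2$. A move from $v$ to a leaf preserves $r(v)$, and any other move from $v$ lowers it by $1$.

When she is to move from $b$ to $d$, we have $h(d)\geq r(d)=h(b)-1\geq1$, so the move is legal. She enters $a$ at most once from $s$ and at most twice from $b$, so $r(a)\geq1$ at each of these entries. They satisfy the height rule because $s$ is a unit vertex, and she moves from $b$ to $a$ only when $a$ is untouched or $h(b)=1$. Finally, $r(v)\geq1$ whenever he is at $v\in\{a,d\}$. Thus $v$ remains present if he moves to a leaf, and she can return. This proves (D1) and (D3).

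Lemma~\ref{lem:reduction} now applies. Its construction subdivides the arcs of $D$ and adds pendant trees and triangles, so the resulting graph is planar. A vertex of $D$ ends with degree at most $3+(k-1)$, and every other vertex has degree at most $k$.
\end{proof}

\subsection{Complexity for Height Three}\label{ss:three}

\begin{theorem}\label{thm:three}
The problem \textup{\fuir{3}} is \textup{\ps}-complete, even on perfect graphs of bounded degree whose only odd cycles are triangles.
\end{theorem}

Throughout this subsection $k=3$, so the only forbidden moves go from height $3$ to height $1$. Give ordinary vertices \emph{capacity} $3$ and unit vertices capacity $1$. A \emph{supply} in a bipartite board with sides $A$ and $B$ is an assignment of nonnegative integer weights to the edges such that the total weight at each vertex of $A$ equals its capacity, and the total at each vertex of $B$ is at most its capacity. Without the height rule, the player who moves from $A$ could win by spending one unit of weight on each move. The height rule can defeat her, even though all heights start out equal.

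\begin{lemma}\label{lem:trap}
There is a bipartite board with sides $A$ and $B$ that has a supply, together with a starting vertex in $A$ from which Left loses.
\end{lemma}
\begin{proof}
Let $m=1220$, and choose any $3m+4=3664$ of the $3721$ points of $\mathbb{Z}_{61}^2$. These points will be called \emph{hubs}. There are $244$ lines with slope $0$, $1$, $2$, or $3$. Let $L_1,\ldots,L_m$ list each of them five times. Four of these lines pass through any given point, and any other point lies on at most one of the four. Consequently:
\begin{itemize}
\item[$(\dagger)$] Given a hub and at most three other hubs, some listed line contains the first hub and none of the others.
\end{itemize}
This is an instance of the superimposed codes of Kautz and Singleton~\cite{ks}.

\medskip\noindent\textbf{The board.} A \emph{branch} consists of an ordinary vertex $w\in A$ adjacent to three ordinary vertices $x,y,z\in B$, together with two unit vertices in $A$ for each $v\in\{x,y,z\}$. One is a leaf attached to $v$. The other, the \emph{gate} $v^*$, is also adjacent to $v$. The board has the following parts (Figure~\ref{fig:branch}).
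\begin{itemize}
\item Each hub is a unit vertex in $B$.
\item The token starts on a unit vertex in $A$ adjacent to one hub.
\item There are ordinary vertices $p_1,\ldots,p_{m+1}\in A$.
\item For each $i\leq m$ and each hub $H$, there are three branches of \emph{kind} $(i,H)$. In each of them, $x$ is adjacent to $p_i$, and $y$ is adjacent to $p_{m+1}$.
\item In a branch of kind $(i,H)$, the gate $x^*$ is adjacent to $H$, the gate $y^*$ is adjacent to all hubs on $L_i$, and the gate $z^*$ is adjacent to all hubs.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,o/.style={draw,circle,minimum size=23pt},u/.style={draw,rectangle,minimum size=17pt}]
\node[o] (w) at (4.4,1.5) {$w$};
\foreach \n/\c in {x/0,y/4.4,z/8.8}{
 \node[o] (\n) at (\c,0) {$\n$};
 \node[u] (g\n) at (\c,-1.4) {$\n^*$};
 \node[u] (l\n) at (\c+1.2,-0.5) {};
 \draw (w)--(\n)--(g\n) (\n)--(l\n);
}
\node (p) at (-1.5,-0.5) {$p_i$};
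\node (pp) at (2.7,-0.5) {$p_{m+1}$};
\node (hx) at (0,-2.6) {the hub $H$};
\node (hy) at (4.4,-2.6) {all hubs on $L_i$};
\node (hz) at (8.8,-2.6) {all hubs};
\draw (x)--(p) (y)--(pp) (gx)--(hx) (gy)--(hy) (gz)--(hz);
\end{tikzpicture}
\caption{A branch of kind $(i,H)$ and its outside neighbors.}
\label{fig:branch}
\end{figure}

\noindent\textbf{The supply.} Put weight $1$ on the edge at the starting vertex and on every edge inside every branch. This fills all branch vertices to capacity. For each $p_i$ with $i\leq m+1$, choose three branches adjacent to it, with all $3(m+1)$ choices distinct. Make the following changes in a branch chosen for $p_i$, where $v\in\{x,y\}$ is the neighbor of $p_i$. Move the weight of $wv$ to $p_iv$, move the weight of $z^*z$ to $wz$, and put weight $1$ on an edge from $z^*$ to a hub not yet used. There are exactly $1+3(m+1)$ hubs, so this is possible, and it produces a supply.

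\medskip\noindent\textbf{A round of play.} Right always moves from $B$. His aim is to bring Left to some $w$ of height $3$ whose three neighbors have height $1$. The first time he is at any vertex $x$, $y$, or $z$, he moves to its leaf, and Left must return. We leave these exchanges implicit. All of his other moves start at a hub or at height at most $2$, so they are legal whenever their destinations are present.

Left's first move is to a hub. Right then plays in \emph{rounds}, each beginning with him at a hub and having two steps.
\begin{description}
\item[Marking.] He chooses an untouched vertex $v$ of type $x$ or $y$ whose gate is untouched, is adjacent to the current hub, and is adjacent to no other present hub. He moves to $v^*$, deleting the current hub, and Left must move to $v$. He then moves to the vertex $p_i$ adjacent to $v$. This leaves $h(v)=1$, and we say that he has \emph{marked} $v$.
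\item[Escaping.] Unless Left loses, she moves from $p_i$ into some branch. Whenever Right is at $v\in\{x,y,z\}$ in that branch, he moves to $v^*$ if it is present and to $w$ otherwise. The round ends when Left moves to a hub.
\end{description}
Right always has a move while escaping. Indeed, if he finds $v^*$ deleted, then he has already left $v$ twice: once for its leaf, and once either for $v^*$ or while marking $v$. His move to $w$ therefore deletes $v$. Over all rounds, he moves to $w$ at most once from each of its three neighbors, so $w$ is present whenever he needs it. Left can leave the branch during an escape only by moving from a gate to a hub. Thus she either loses or ends the round.

From now on, assume that she does not lose early. Each round deletes exactly one hub. It visits at most two branches, one for the mark and one for the escape. Right plays $m+1$ \emph{stages} of three rounds each, using $p_i$ in stage $i$. In particular, $p_i$ is present for each of its three visits.

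\medskip\noindent\textbf{Stages $1$ through $m$.} In a round of stage $i$ that starts at $H$, Right marks $x$ in an untouched branch of kind $(i,H)$. Such a branch exists. Earlier stages did not visit this kind, earlier marks in this stage used other hubs, and there have been at most two escapes in this stage.

In the first round, Left is at $p_i$ while its height is $3$, so she cannot return to the vertex just marked. The first escape therefore takes place in another branch. Right does not choose that branch later in the stage, since it is no longer untouched. Only two escapes remain for the three marked branches, so one of these branches sees no escape. Select such a branch and call it \emph{loaded}. It has $h(x)=1$, and its vertices $w,y,z,y^*,z^*$ are untouched. No other stage before the last visits it.

\medskip\noindent\textbf{Stage $m+1$.} Four hubs remain, including the current one, and each listed line is associated with five loaded branches. In each round, Right uses $(\dagger)$ to choose a line containing the current hub and no other present hub. Earlier rounds of this stage have visited at most four branches. He can therefore mark $y$ in a loaded branch for this line that has not been visited during this stage.

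As before, the first escape cannot take place in the first marked branch, because $p_{m+1}$ has height $3$. Nor does it take place in a branch marked later in this stage. Hence one of the three marked branches again sees no escape. At the end of the stage, this branch has $h(x)=h(y)=1$, and its vertices $w,z,z^*$ are untouched.

Right is now at the last hub. He moves to $z^*$, and Left must move to $z$. After the leaf exchange, he moves to $w$. Now $h(w)=3$ and $h(x)=h(y)=h(z)=1$, so Left loses.
\end{proof}

To obtain a diode, we remove the height rule from the vertices of $A$ one at a time and stop where the outcome changes. The removal uses copies of a vertex, as in Fox and Geissler's reduction from height $2$ to height $1$.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
To \emph{split} an ordinary vertex $q\in A$, replace it with three unit vertices in $A$, each having the same neighbors as $q$. Splitting preserves the existence of a supply, since each copy can receive one of the three units of weight at $q$.

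Starting with the board of Lemma~\ref{lem:trap}, split the ordinary vertices of $A$ one at a time. On the final board, Left wins from every vertex of $A$ by always taking the edge of weight $1$ at her current vertex. Her moves are exempt from the height rule, and the capacity bounds guarantee that their destinations are present. So the sequence contains a board $\Gamma$, followed by the board $\Gamma'$ obtained by splitting some vertex $q$, such that
\begin{itemize}
\item Left loses on $\Gamma$ from some vertex $b\in A$, and
\item Left wins on $\Gamma'$ from every vertex of its side $A$.
\end{itemize}

Compare play on the two boards by treating the $j$th visit to $q$ as a visit to its $j$th copy. Every move available to Right on $\Gamma$ is then available on $\Gamma'$. Every move of Left on $\Gamma'$ is legal on $\Gamma$, except possibly a move from $q$ while $h(q)=3$. This gives two conclusions.
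\begin{enumerate}
\item[(i)] Left wins on $\Gamma$ starting from $q$. The only possible exception is her first move, which is legal because no vertex has been lowered yet. In particular, $b\neq q$.
\item[(ii)] Starting from $b$, Left can follow her winning strategy for $\Gamma'$ until she wins or the token first reaches $q$. If $q$ is lowered to height $2$ at that moment, with Left still to move from it, she can continue that strategy and win. The extra lowering gives Right no move that he lacks on $\Gamma'$.
\end{enumerate}

Add unit vertices $s,a,t$ to $\Gamma$, with edges $sa$, $ab$, and $qt$. The result is bipartite, with $s$ on side $A$ and $a,t$ on side $B$. No old vertex of $B$ has gained a neighbor. We check that this board is a diode.

For (D1), she moves from $s$ to $a$, and he must move to $b$. She plays as in (ii). When the token first reaches $q$, she moves to $t$. If he returns to $q$, then $t$ is deleted and $h(q)=2$, so she wins by (ii).

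For (D2), he moves from $s$ to $a$. She moves to $b$, deleting $a$, and follows the second player's winning strategy on $\Gamma$. His only additional option is to move from $q$ to $t$.

For (D3), he moves from $t$ to $q$, and she wins inside $\Gamma$ by (i).

The diode is a single finite board, independent of the instance being reduced. Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\section{Even Heights}\label{s:even}

When $k$ is even, an untouched triangle has balanced heights. A player can then use it in the same way that the strategy of~\cite{fsu} uses a matching edge. Define a \emph{packing} to be a collection of vertex-disjoint edges and triangles, called its \emph{pieces}. It is \emph{maximum} if it covers as many vertices as possible.

\begin{theorem}\label{thm:even}
Suppose that $k$ is even and $G$ has no odd hole, or that $k$ is arbitrary and $G$ is bipartite. Left wins the flat position on $G$ starting from $v$ if and only if every maximum packing covers $v$. In both cases, the winner can be determined in polynomial time.
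\end{theorem}

We need an alternating-path argument from the classical theory of packings by edges and odd cycles~\cite{tutte,lp}, and we include its proof. Let $F$ be a maximum packing, and let $r$ be a vertex that it misses. Define $S_r$ to be the set of endpoints $v_{2j}$ of paths $r=v_0,v_1,\ldots,v_{2j}$, with $j\geq0$, in which each edge $v_{2i-1}v_{2i}$ is a piece of $F$. \emph{Shifting} along such a path replaces these pieces with the edges $v_{2i-2}v_{2i-1}$. The result is a maximum packing that misses $v_{2j}$.

\begin{lemma}\label{lem:packing}
Suppose that $G$ has no odd hole. If $x\in S_r$ and $y$ is adjacent to $x$, then $y$ belongs to a piece of $F$ that is an edge $yy'$ with $y'\in S_r$.
\end{lemma}
\begin{proof}
First, the vertices of any odd cycle can be partitioned into a triangle and edges. Indeed, an odd cycle of length at least $5$ has a chord, which divides its vertices into a shorter odd cycle and a path with an even number of vertices. Match the path and use induction.

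Take a path $v_0,\ldots,v_{2j}=x$ as in the definition of $S_r$. If $y=v_{2i-1}$, we can take $y'=v_{2i}$. If $y=v_{2i}$, then $v_{2i},\ldots,v_{2j}$ form an odd cycle. Shifting up to $v_{2i}$ and partitioning this cycle gives a larger packing, a contradiction.

Now suppose that $y$ is off the path, and shift along the whole path. If $y$ is uncovered, we can add $xy$. If $y$ lies in a triangle piece, we can replace that piece with $xy$ and the edge opposite $y$. Either change contradicts maximality. So $y$ lies in an edge piece $yy'$. The vertex $y'$ is also off the path, and appending $y,y'$ shows that $y'\in S_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Suppose first that a maximum packing $F$ misses $v$. Right keeps Left in $S_v$. Whenever she moves to $y$, he replies with the vertex $y'$ given by Lemma~\ref{lem:packing}. His move lowers $y$, and her next move lowers $y'$. Hence the two ends of every edge piece have equal heights on each of his turns. His replies are always legal, so he wins.

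Suppose instead that every maximum packing covers $v$. Fix one, $F$, and let $S$ be the union of the sets $S_r$ over all vertices $r$ missed by $F$. Shifting shows that $v\notin S$. Every vertex outside $S$ is covered by $F$.

Left always moves within the piece containing the token, using the triangle rule if the piece is a triangle. If she moves from a vertex outside $S$ to $y$, then $y$ has no neighbor in $S$. Otherwise, Lemma~\ref{lem:packing} would show that the piece is an edge whose other end is in $S$. So Right can never move into $S$, and Left is always in a piece.

On each of her turns, every edge piece has equal heights and every triangle piece has balanced heights. This holds initially, because either $k$ is even or there are no triangles. Her move and his reply lower two vertices of the same piece, which preserves the condition by Proposition~\ref{prop:triangle}. Thus she always has a legal move, and she wins.

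The criterion does not depend on $k$, and it applies to $G$ with $k=2$. We can therefore find the winner with the polynomial-time algorithm for \uir{2}.
\end{proof}

Perfect graphs have no odd holes, so our three theorems and the result of~\cite{fsu} give the classification stated in the introduction.

\begin{corollary}
On perfect graphs, \textup{\fuir{k}} is in \textup{\textsc{p}} if $k=1$ or $k$ is even, and it is \textup{\ps}-complete if $k\geq3$ is odd.
\end{corollary}

\section{Summary and Open Problems}\label{s:concl}

For every odd $k\geq3$, stacked Undirected Geography is already \ps-complete at its flat starting position. On perfect graphs, these are the only hard values of $k$ unless \textsc{p}${}={}$\ps. Several questions remain.
\begin{itemize}
\item What is the complexity of \fuir{k} for even $k\geq4$ on general graphs? The diode of Theorem~\ref{thm:five} does not use the parity of $k$. For even $k\geq6$, it would therefore suffice to simulate unit vertices with a gadget other than pendant triangles.
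\item Is \fuir{3} hard on planar graphs? Our diode for this case is very large, and we have no control over its planarity.
\item Does hardness from a flat start persist at maximum degree $3$, as it does for arbitrary heights~\cite{fg,ty}?
\item Under the free deletion rule of~\cite{fg}, a player may lower any neighbor of the vertex moved to. Is the flat game with this rule in \textsc{p} on bipartite graphs when $k\geq3$?
\end{itemize}

\end{document}
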